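\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\overline{#1}}

\begin{document}

\title{\huge Mobility-Aware Service Placement Revisited: A Short Proof of a Corrected Latency-Backlog Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile edge computing, moving a service toward its user lowers latency but consumes a migration budget. Ouyang, Zhou and Chen proposed a centralized and a distributed online scheme for this problem. Their main result states that the average latency is within $O(1/V)$ of the offline optimum (multiplied by an approximation ratio in the distributed case) and that the average backlog of a virtual cost queue is $O(V)$, where $V$ is a control parameter. We show that the latency claim is false, already for one user, two nodes and i.i.d.\ mobility. We then prove a corrected version for both schemes at once, using one application of Jensen's inequality and one telescoping sum. It keeps the original constants and allows any bounded input process. Its benchmark is weaker: the comparison policy pays for migration from the algorithm's own previous placement and must meet the budget, divided by the approximation ratio, in conditional expectation in every slot. The same sum proves the original backlog bounds for an explicit value of their slack parameter.
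\end{abstract}

\section{Introduction}

Interactive mobile applications need more computation than a handset offers and less delay than a remote cloud allows. Mobile edge computing (MEC) meets both needs by hosting services on nodes close to the users. As users travel, however, their services have to be migrated, and every migration has a cost.

Ouyang, Zhou and Chen~\cite{OZC} minimize the long-term latency under a long-term migration budget. They record overspending in a virtual queue and, in each slot, approximately minimize a weighted sum of latency and migration cost, either by Markov approximation or by best response updates. Their main result consists of two latency bounds \cite[Theorem~5]{OZC} and two backlog bounds \cite[Theorem~6]{OZC}, all expressed through the offline optimum.

Our aim is a simple proof of this result. For the latency bounds as printed we give none, because they are false. A policy's migration cost depends on where it placed the services one slot earlier, so a decision that is free for the optimal policy may be expensive for the algorithm. What we prove, for bounded inputs, is the following.

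\begin{itemize}
\item A single inequality (Theorem~\ref{thm:main}) gives all four bounds with their original constants, when the offline optimum is replaced by the latency of a comparison policy that is affordable, slot by slot, from the algorithm's own placement.
\item If the inputs are i.i.d.\ and all previous placements offer the same one-slot trade-off, the centralized latency bound holds against the best \emph{online} policy (Corollary~\ref{cor:online}).
\item Both schemes always meet the budget, and the printed backlog bounds hold for an explicit slack parameter (Theorem~\ref{thm:queue}).
\item On one i.i.d.\ instance no online policy that meets the budget approaches the offline optimum (Theorem~\ref{thm:offline}). On another, both schemes lose to a policy that never migrates once $V$ is large (Theorem~\ref{thm:static}).
\end{itemize}

Section~\ref{sec:related} places these results in the literature. Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the two schemes. The positive results are proved in Section~\ref{sec:analysis}, the counterexamples are worked out in Section~\ref{sec:eval}, and Section~\ref{sec:con} closes the paper.

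\section{Related Work}
\label{sec:related}

One line of work assumes that the options available in a slot do not depend on past decisions. There the drift-plus-penalty method~\cite{NeelyBook} yields the $[O(1/V),O(V)]$ trade-off. The simplest proof we know is Neely's \cite[Section~II]{NeelySimple}. It quotes a characterization of the optimum by stationary randomized policies, squares the queue update, and telescopes. Additive errors in the per-slot minimization are treated in~\cite{NeelyBook}, and it is known that multiplicative errors shrink the region on which guarantees hold~\cite{NeelyBook,LinShroff}. The entropy bound for Gibbs sampling is classical and underlies Markov approximation~\cite{Chen}.

A second line deals with costs that couple consecutive decisions. Wang et al.~\cite{Wang} model service migration as a Markov decision process. Celik et al.~\cite{Celik} and Krishnasamy et al.~\cite{Krish} design schedulers for switching delays and switching costs, and the latter explain why the usual Lyapunov argument does not suffice there. The obstacle is thus known, although we know of no earlier counterexample to~\cite{OZC}. Our first one uses fair coin flips, a standard device for lower bounds in online learning; see~\cite{AT} for learning under switching budgets. Our second one also contradicts the single-user latency bound stated for the one-slot rule in \cite[Theorem~1]{Ma}. It says nothing about the predictive algorithms of that paper.

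Closest to our corrected statement is the work of Tae, Lee and Hong~\cite{Tae} on movable antennas. Their feasible actions depend on the previous position, and they accordingly give a \emph{state-matched} throughput bound. Our benchmark rests on the same idea.

Accordingly, we claim neither that idea nor the squaring step, which is Neely's and which we do not shorten. The simplification lies in three other places: (1) one inequality covers both schemes and both performance measures; (2) no theorem on stationary policies is quoted, and where an optimum can serve as benchmark a short mixing argument suffices; (3) neither the entropy-regularized program nor the per-user equilibrium estimate of~\cite{OZC} is needed. The proofs of~\cite{OZC} are deferred to a technical report that we have not seen, so our remarks concern the paper itself.

\section{System Model and Problem Formulation}
\label{sec:model}

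We use the model of~\cite{OZC}, with $M$ nodes, $N$ users and slots $t=0,1,\dots$.

\subsection{Service Placement Model}

A placement $c=(c_1,\dots,c_N)$ assigns user $k$ to node $c_k$, and $N_i(c)$ counts the users on node $i$. The set of placements is $\delta$, so $|\delta|=M^N$. A policy chooses $c(t)\in\delta$ in slot $t$, starting from a given $c(-1)$.

\subsection{QoS Model}

Node $i$ has capacity $F_i>0$. User $k$ has workload $R^k(t)$ and communication delay $H_i^k(t)\ge0$ to node $i$. The total latency of placement $c$ is
\[
\ell_t(c)=\sum_{k=1}^N\Big(\frac{R^k(t)N_{c_k}(c)}{F_{c_k}}+H^k_{c_k}(t)\Big).
\]

\subsection{Migration Cost Model}

Moving the service of user $k$ from node $j$ to node $i$ costs $E^k_{ji}(t)\ge0$, with $E^k_{ii}(t)=0$. The cost of reaching $c$ \emph{from $c(t-1)$} is
\[
e_t(c)=\sum_{k=1}^N E^k_{c_k(t-1),\,c_k}(t).
\]
The policy incurs $L(t)=\ell_t(c(t))$ and $E(t)=e_t(c(t))$.

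The input $\omega(t)=(R^k(t),H^k_i(t),E^k_{ji}(t))_{i,j,k}$ is an arbitrary exogenous random process. Throughout, it is uniformly bounded and the workloads are bounded away from zero. We fix constants $E_{max}$ and $T_{max}$ such that, always,
\[
E(t)\le E_{max},\quad
\sum_{k}\max_i\Big(\frac{NR^k(t)}{F_i}+H^k_i(t)\Big)\le T_{max}.
\]

\subsection{The Performance-Cost Trade-off}

For a process $X$ and a horizon $T\ge1$, write
\[
\av{X}=\frac1T\sum_{t=0}^{T-1}\Ex X(t).
\]
All limits are taken as $T\to\infty$. Given a budget $E_{avg}>0$, a policy is \emph{feasible} if $\limsup\av E\le E_{avg}$. It is \emph{online} if $c(t)$ depends only on $\omega(0),\dots,\omega(t)$ and on randomness independent of the input.

As in~\cite{OZC}, the offline optimum $T^{opt}$ is the infimum of $\limsup\av L$ over feasible policies that know the entire input. We write $T^{on}$ for the infimum over feasible online policies. Never migrating is feasible, so $0<T^{opt}\le T^{on}\le T_{max}$.

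\section{Online Service Placement Algorithm}
\label{sec:alg}

\subsection{Virtual Queue and Per-Slot Problem}

The algorithm of~\cite{OZC} starts from $Q(0)=0$ and updates
\begin{equation}
\label{eq:queue}
Q(t+1)=\max\{Q(t)+E(t)-E_{avg},\,0\}.
\end{equation}
Fix $V\ge0$, positive wherever we divide by it. In slot $t$ the algorithm approximately minimizes
\[
U_t(c)=V\ell_t(c)+Q(t)e_t(c)
\]
by one of the two methods below. We put $U(t)=U_t(c(t))$ and $B=\frac12(E_{avg}^2+E_{max}^2)$, and attach a pair of constants $(\mu,C)$ to each method.

\subsection{Markov Approximation Method}

The centralized scheme draws a placement from the distribution
\[
q_t(c)=\frac{\exp(-\beta U_t(c))}{\sum_{c'\in\delta}\exp(-\beta U_t(c'))},\qquad\beta>0.
\]
This is the stationary law of the search chain in~\cite{OZC}, and like the analysis there we assume that it has been reached. The scheme may replace the sample by any placement with no larger $U_t$, such as the best one visited. For this scheme we set
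\[
\mu=1,\qquad C=\beta^{-1}\ln|\delta|.
\]

\subsection{Best Response Update Method}

Write $U_t=\sum_kU_t^k$, where
\begin{align*}
U^k_t(c)&=VR^k(t)N_{c_k}(c)/F_{c_k}+s^k_t(c_k),\\
s^k_t(i)&=VH^k_i(t)+Q(t)E^k_{c_k(t-1),\,i}(t).
\end{align*}
In the distributed scheme, users take turns making strictly improving best responses until no user $k$ can lower $U^k_t$ alone. The result $c(t)$ is a Nash equilibrium. The process stops because a move of user $k$ changes the Rosenthal-type potential~\cite{Rosenthal,Mavro}
\[
V\sum_i\frac{N_i(c)(N_i(c)+1)}{2F_i}+\sum_k\frac{s^k_t(c_k)}{R^k(t)}
\]
by $1/R^k(t)$ times the change in $U_t^k$, and $\delta$ is finite.

For this scheme $C=0$, and $\mu\ge1$ is the approximation ratio of~\cite{OZC}, taken uniformly over the run: in every slot, every equilibrium $c$ satisfies $U_t(c)\le\mu\min U_t$. The value $\mu=N$ always works. Indeed, loads lie between $1$ and $N$, so $U^k_t(c)\le U_t^k(c'_k,c_{-k})\le NU^k_t(c')$ for every placement $c'$.

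\section{Performance Analysis}
\label{sec:analysis}

With these constants, Theorems~5 and~6 of~\cite{OZC} assert that both schemes satisfy
\begin{align}
\limsup\av L&\le\mu T^{opt}+\frac{B+C}{V},\label{eq:claimL}\\
\limsup\av Q&\le\frac{B+C+\mu VT^{opt}}{\mu\varepsilon}.\label{eq:claimQ}
\end{align}
Here $\varepsilon>0$ is a constant, described there as the margin by which some policy stays below the budget. We write $\limsup$ since the limits need not exist.

\subsection{Per-Slot Guarantee}

\begin{lemma}
\label{lem:slot}
Under either scheme, $\Ex U(t)\le C+\mu\,\Ex\min U_t$.
\end{lemma}

\begin{IEEEproof}
For the distributed scheme this is the definition of $\mu$. For the centralized scheme, condition on $U_t$ and let $c^*$ minimize it. Then
\[
\beta\big(U_t(c)-U_t(c^*)\big)=\ln\frac{q_t(c^*)}{q_t(c)}\le\ln\frac1{q_t(c)}.
\]
When $c$ is drawn from $q_t$, the mean of $1/q_t(c)$ is $|\delta|$. By Jensen's inequality the right side has mean at most $\ln|\delta|$.
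\end{IEEEproof}

\subsection{Optimality Analysis}

The next theorem is the corrected form of (\ref{eq:claimL}) and (\ref{eq:claimQ}). In it, $e_t$ is measured from the \emph{algorithm's} previous placement.

\begin{theorem}
\label{thm:main}
Run either scheme. Let $\varepsilon\ge0$, and let $c^\circ(t)$ be any random placements such that
\begin{equation}
\label{eq:afford}
\Ex\big[e_t(c^\circ(t))\mid Q(t)\big]\le E_{avg}/\mu-\varepsilon\quad\text{for all }t.
\end{equation}
Put $L^\circ(t)=\ell_t(c^\circ(t))$. Then, for every horizon $T$,
\begin{equation}
\label{eq:main}
V\av L+\mu\varepsilon\,\av Q\le B+C+\mu V\av{L^\circ}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Squaring (\ref{eq:queue}) and using $(E(t)-E_{avg})^2\le2B$ gives
\[
\tfrac12Q(t+1)^2-\tfrac12Q(t)^2\le B+Q(t)\big(E(t)-E_{avg}\big).
\]
Substitute $Q(t)E(t)=U(t)-VL(t)$, take expectations and average over $t<T$:
\begin{equation}
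\label{eq:sum}
V\av L+E_{avg}\av Q+\frac{\Ex[Q(T)^2]}{2T}\le B+\av U.
\end{equation}
Since $\min U_t\le U_t(c^\circ(t))$, Lemma~\ref{lem:slot} and (\ref{eq:afford}) give
\[
\av U\le C+\mu V\av{L^\circ}+(E_{avg}-\mu\varepsilon)\av Q.
\]
Inserting this in (\ref{eq:sum}) proves (\ref{eq:main}).
\end{IEEEproof}

Dropping one or the other term on the left of (\ref{eq:main}) yields exactly (\ref{eq:claimL}) and, if $\varepsilon>0$, (\ref{eq:claimQ}), with $\limsup\av{L^\circ}$ in place of $T^{opt}$. Condition (\ref{eq:afford}) can be met for every $\varepsilon\le E_{avg}/\mu$, for instance by $c^\circ(t)=c(t-1)$. What can fail is the existence of such a comparison policy with \emph{optimal} latency.

When the previous placement is immaterial, as in the setting of~\cite{NeelySimple}, we can reach the online optimum. For i.i.d.\ inputs, let $K_a$ be the set of pairs (mean latency, mean migration cost) attainable in one slot from placement $a$ by a randomized function of the current input.

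\begin{corollary}
\label{cor:online}
Suppose that the inputs are i.i.d.\ and that $K_a$ is the same set $K$ for all $a\in\delta$. Then the centralized scheme satisfies, for every horizon,
\[
\av L\le T^{on}+\frac BV+\frac{\ln|\delta|}{\beta V}.
\]
\end{corollary}

\begin{IEEEproof}
Rules can be mixed, so $K$ is convex. Take a feasible online policy. Since $\omega(t)$ is independent of the past, its mean latency and cost in slot $t$, given its previous placement, form a point of $K$. Hence so do its expected averages $(x_n,y_n)$ over $n$ slots, and $y_n\le E_{avg}+o(1)$ as $n\to\infty$. Mixing in a rule that stays put, with weight $o(1)$, gives a point of $K$ with cost at most $E_{avg}$ and latency $x_n+o(1)$. Let $c^\circ(t)$ realize this point from $c(t-1)$, using fresh randomness. Then (\ref{eq:afford}) holds with $\mu=1$ and $\varepsilon=0$, so $\av L\le x_n+o(1)+(B+C)/V$. Let $n\to\infty$ and take the infimum over policies.
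\end{IEEEproof}

\subsection{Queue Stability}

The backlog bounds need no change of benchmark.

\begin{theorem}
\label{thm:queue}
Both schemes are feasible. For every horizon,
\[
\av Q\le\frac{B+C+VT_{max}}{E_{avg}}.
\]
In particular, (\ref{eq:claimQ}) holds with $\varepsilon=E_{avg}T^{opt}/(\mu T_{max})$.
\end{theorem}

\begin{IEEEproof}
Staying put is free. For the centralized scheme this gives $\min U_t\le VT_{max}$, and Lemma~\ref{lem:slot} applies. At an equilibrium, no user gains by returning to its previous node, and summing over users gives $U(t)\le VT_{max}$. In both cases $\av U\le C+VT_{max}$.

Now (\ref{eq:sum}) gives the bound on $\av Q$, and also $\Ex[Q(T)^2]=O(T)$. By (\ref{eq:queue}), $\av E\le E_{avg}+\Ex Q(T)/T$, so the scheme is feasible. The last claim follows from
\[
B+C+VT_{max}\le\frac{T_{max}}{T^{opt}}\,(B+C+\mu VT^{opt}),
\]
which holds because $T^{opt}\le T_{max}$ and $\mu\ge1$.
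\end{IEEEproof}

Since we may take $\mu\le N$, this $\varepsilon$ is bounded away from zero uniformly in $V$. The policy that never migrates stays at least $\varepsilon$ below the budget.

\section{Performance Evaluation}
\label{sec:eval}

We now evaluate the schemes analytically on four instances, which explain the restrictions in Section~\ref{sec:analysis}.

\subsection{Setup}

In all instances $R^k(t)=F_i=1$. In the single-user instances every migration costs $1$. There the latency on node $i$ is $1+H_i(t)$, and a best response minimizes $U_t$ exactly, so $\mu=1$ for both schemes.

\subsection{Gap to the Offline Optimum}

\begin{theorem}
\label{thm:offline}
There is an i.i.d.\ instance with one user and two nodes in which $T^{opt}\le5/4$, while every feasible online policy has $\liminf\av L\ge4/3$. Both schemes therefore violate (\ref{eq:claimL}) whenever $V>12(B+C)$.
\end{theorem}

\begin{IEEEproof}
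Let the user's locations $z(t)\in\{1,2\}$ be independent and uniform, let $H_i(t)=\ind\{i\ne z(t)\}$, and let $E_{avg}=1/6$. A service that starts a slot on the wrong node either moves or suffers the extra delay, so
\[
L(t)+E(t)\ge1+\ind\{c(t-1)\ne z(t)\}.
\]
For an online policy the right side has mean $3/2$. Feasibility then gives $\liminf\av L\ge3/2-1/6=4/3$. By Theorem~\ref{thm:queue}, this covers both schemes.

An offline policy can cut time into blocks of three slots and use the majority location throughout each block. The majorities are independent and uniform, so it migrates at half of the block boundaries on average and spends $1/6$ per slot. A block contains one wrongly served slot with probability $3/4$, and otherwise none. The average latency is thus $1+1/4$.
\end{IEEEproof}

By symmetry this instance meets the hypothesis of Corollary~\ref{cor:online}, so $T^{on}$ cannot be replaced by $T^{opt}$ there. Theorem~\ref{thm:main} is asymptotically tight on it. Let $c^\circ(t)$ be $z(t)$ with probability $1/3$ and $c(t-1)$ otherwise. This has conditional mean cost $1/6$ and mean latency $4/3$, so $\av L\le4/3+(B+C)/V$.

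\subsection{Gap to a Fixed Placement}

One might hope to repair (\ref{eq:claimL}) simply by writing $T^{on}$ for $T^{opt}$. Without the hypothesis on $K_a$, this also fails.

\begin{theorem}
\label{thm:static}
There is an i.i.d.\ instance with one user and two nodes in which never migrating has mean latency $3/2$, while both schemes satisfy
\[
\liminf\av L\ge\frac{13}{8}-\frac{96+132C}{V}.
\]
\end{theorem}

\begin{IEEEproof}
Let $c(-1)=1$ and $E_{avg}=1/16$. Each slot is independently \emph{calm}, with $(H_1,H_2)=(0,1)$, with probability $3/4$. Otherwise it is a \emph{spike}, with $(H_1,H_2)=(2,0)$. Staying on node~1 has mean latency $3/2$. We show that the schemes leave node~1 at spikes and can seldom afford to return.

Put $\eta(t)=U(t)-\min U_t\ge0$ and $Z(t)=\max\{Q(t)-V,0\}$. Lemma~\ref{lem:slot} gives $\av\eta\le C$.

\emph{Step 1: $Z$ is small.} A move $2\to1$ in slot $s$ lowers the latency by at most $1$, so $Z(s)\le\eta(s)$. Consider a move $1\to2$ in slot $t$. If it is the first move, then $Z(t)=0$. Otherwise the preceding move was $2\to1$ in some slot $s$, and $Z(t)\le Z(s)+1\le\eta(s)+1$. Hence $\av{ZE}\le2C+1$. By (\ref{eq:queue}),
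\[
Z(t+1)\le|Z(t)+E(t)-E_{avg}|.
\]
Squaring and averaging gives $E_{avg}\av Z\le\frac12+\av{ZE}$, so $\av Z\le24+32C$.

\emph{Step 2: node~1 is avoided at spikes.} Let $S(t)$ indicate that slot $t$ is a spike and $c(t)=1$. In that event $\eta(t)\ge2V-Q(t)\ge V-Z(t)$. Thus $VS(t)\le\eta(t)+Z(t)$ always, and $\av S\le(24+33C)/V$.

\emph{Step 3: node~1 is rarely used.} For $X(t)=\ind\{c(t)=1\}$ we have
\begin{align*}
X(t)\le{}&X(t-1)\ind\{t\text{ is calm}\}\\
&+\ind\{\text{move }2\to1\text{ in slot }t\}+S(t).
\end{align*}
The first term has mean $\frac34\Ex X(t-1)$, and at most half of the moves are $2\to1$. Therefore $\frac14\av X\le\frac12\av E+\av S+1/T$. By Step~2 and Theorem~\ref{thm:queue},
\[
\limsup\av X\le\frac18+\frac{96+132C}{V}.
\]
Finally, $L(t)\ge1+\ind\{t\text{ is calm}\}-X(t)$, so $\av L\ge\frac74-\av X$.
\end{IEEEproof}

\subsection{The Constants $\mu$ and $\varepsilon$}

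\begin{proposition}
For the distributed scheme, Theorem~\ref{thm:main} becomes false if $E_{avg}/\mu$ is replaced by $E_{avg}$ in (\ref{eq:afford}).
\end{proposition}

\begin{IEEEproof}
Take two users and two copies of three nodes $x,y,z$. The copies are \emph{near} in alternate slots, and both services start in the copy that is not near in slot $0$. All communication delays to the copy that is not near equal $100$. On the near $(x,y,z)$ they are $(0,100,100)$ for user~1 and $(0,0,3/2)$ for user~2. User~1 migrates for free. User~2 pays $8$ to enter a node $y$ and $7$ to enter any other node. Let $E_{avg}=7$, and let $V>1$ not be an integer.

User~1 always takes the near $x$. For user~2, arriving from the other copy, the near $x,y,z$ cost $2V+7Q$, $V+8Q$ and $\frac52V+7Q$, while every other node costs more than $100V$. So user~2 takes $y$, raising $Q$ by one per slot, until $Q=\lceil V\rceil$. From then on it takes $x$, and $Q$ stays fixed. Hence $\av L\to4$.

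The values of $U_t$ at the near $(x,x)$, $(x,y)$, $(x,z)$ are $4V+7Q$, $2V+8Q$ and $\frac72V+7Q$. All other values exceed $100V$. The equilibrium is therefore optimal while $Q<V$. Afterwards its ratio to the minimum is at most $(4V+7Q)/(3V+7Q)\le1.1$, so we may take $\mu=1.1$. The comparison policy that always uses the near $(x,z)$ has $e_t=E_{avg}$ and latency $3.5$. But $4>1.1\cdot3.5+B/V$ for large $V$.
\end{IEEEproof}

\begin{proposition}
For the distributed scheme, (\ref{eq:claimQ}) can fail for $\varepsilon=E_{avg}$, the margin of the policy that never migrates. Thus $\varepsilon$ cannot be taken to be the margin of an arbitrary policy.
\end{proposition}

\begin{IEEEproof}
Take one user, three nodes, $c(-1)=1$ and $E_{avg}=1/2$. Let $(H_1,H_2,H_3)$ be $(5,0,1)$ in even slots and $(0,5,1)$ in odd slots. Settling on node~3 shows $T^{opt}\le2$. The scheme never moves there, since another node is always better. While $Q<5V$ it switches between nodes~1 and~2 in every slot, and $Q$ grows. It can decline a switch only when $Q\ge5V$. It then rests for two slots, which lowers $Q$ by at most $1$, and faces the same choice again. So eventually $Q(t)\ge5V-1$, whereas the right side of (\ref{eq:claimQ}) is at most $2B+4V$. The bound fails for $V>2B+1$.
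\end{IEEEproof}

\section{Conclusion}
\label{sec:con}

The latency guarantee of~\cite{OZC} does not hold against the offline optimum, and in general it does not hold against a fixed placement either. Against comparison policies that satisfy (\ref{eq:afford}), the latency and backlog bounds of both schemes follow together from a few lines, with their original constants. Budget feasibility and the $O(V)$ backlog hold for every input allowed in Section~\ref{sec:model}. Theorem~\ref{thm:static} suggests that a scheme which approaches the online optimum in general has to value a placement beyond the current slot. Doing so at low complexity with many users is a natural next step.

\end{document}
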